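# The Standard Error of the Fingerprint Index: An $n^{-1/4}$ Law for High-Dimensional Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fingerprinting summarizes data repeatability by the proportion of $n$ subjects whose two measurements are correctly matched. The proportion is unbiased for a population quantity, the fingerprint index, and its form suggests a binomial standard error of order $n^{-1/2}$. We show that this order is wrong in high dimensions, even under the Gaussian random effect model. Whenever the effective dimension is much larger than $\log n$ and the index is bounded away from 0 and 1, the standard error is $n^{-1/4+o(1)}$, whatever the covariance structure. Conversely, the standard error is at most $n^{-1/4}$ times a power of $\log n$ in every such model and every dimension. The upper bound rests on a dimension-free inequality for hubs in Gaussian data. We prove a central limit theorem and find the exponents under mean shift and scaling batch effects, which can make convergence arbitrarily slow. In these settings binomial confidence intervals have limiting coverage zero, while a jackknife interval is asymptotically exact. No estimator improves on the rate over a small neighborhood of the Gaussian model, and under general additive noise no estimator is uniformly consistent.

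## 1 Introduction

*Fingerprinting* is the practice of matching each subject's first measurement to the nearest of all second measurements and reporting the proportion of correct matches. It is a common summary of repeatability for brain connectivity data (Finn et al., 2015), which typically have far more coordinates than subjects.

Wang et al. (2020) compared this proportion with discriminability and with intraclass correlations. They defined its population counterpart, the fingerprint index, and they proved that sample discriminability has variance below $1/n$ regardless of the distribution of the data. They gave no such statement for fingerprinting. We ask how accurately a study of $n$ subjects determines its own fingerprint index.

The matches are dependent because all subjects are compared with the same second measurements. A *hub*, meaning a measurement that is unusually close to many others, can spoil many matches at once. Hubs were studied for point processes by Newman et al. (1983) and for high-dimensional data by Radovanović et al. (2010), who related them to closeness to the mean. In biometrics, easily imitated subjects are known as lambs (Doddington et al., 1998). The phenomenon is therefore familiar. To our knowledge, its effect on the rate of convergence of identification accuracy has not been determined.

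Earlier work on inference addresses neighboring questions. Wang et al. (2021) obtained a Poisson approximation for the number of matches under the null hypothesis of no repeatability. Zheng et al. (2018) expressed the average accuracy of a multi-class classifier as a moment and studied its unbiased estimation. Fogliato et al. (2024) proved root-$n$ normality and justified jackknife variances for one-to-one verification error rates at a fixed threshold. Khazem (2026) used rare hubs to limit distribution-free guarantees for verification thresholds, and our Theorem 7 uses the same device. These results do not give the sampling distribution of one-to-many identification accuracy away from the null.

In this manuscript, we show that the worst-case standard error under the Gaussian random effect model is $n^{-1/4+o(1)}$, and that this worst case is the generic behavior in high dimensions (Section 3). We then give a valid confidence interval (Section 4) and lower bounds for arbitrary estimators (Section 5). The longer proofs are in the appendices.

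## 2 Review of Fingerprinting and Hubness

### 2.1 Fingerprinting and Discriminability

Subject $i$ has a first measurement $x_i\in\mathbb R^l$ and a second measurement $y_i\in\mathbb R^l$. The pairs $(x_i,y_i)$, $i=1,\dots,n$, are IID, and $\nu$ denotes the law of $y_i$. Distances are Euclidean. Let
$$A_i=\{y:\|x_i-y\|\le\|x_i-y_i\|\},\qquad p_i=\nu(A_i).$$
We call $j\ne i$ an *impostor* for $i$ if $y_j\in A_i$. Let $I_i=1$ if subject $i$ has no impostor, and $I_i=0$ otherwise. The sample and population fingerprint indices are
$$\hat F_n=\frac1n\sum_{i=1}^n I_i,\qquad F_n=E\hat F_n=E(1-p_1)^{n-1}.$$
In this notation discriminability is $D=1-Ep_1$. Our object of study is $\sigma_n^2=\operatorname{Var}\hat F_n$.

### 2.2 Random Effect Models

We consider the Gaussian model
$$x_i=\mu+\mu_i+e_{i1},\qquad y_i=\mu+b+\mu_i+e_{i2},\tag{1}$$
where $\mu_i\sim N(0,\Sigma_\mu)$ and $e_{it}\sim N(0,\Sigma_t)$ are independent. Put $C_t=\Sigma_\mu+\Sigma_t$ and assume $C_2\neq0$. Distances do not depend on $\mu$, so we set $\mu=0$.

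The *MANOVA model* of Wang et al. (2020) is the case $b=0$, $\Sigma_1=\Sigma_2$, and we then write $C=C_1=C_2$. Its image intraclass correlation coefficient (I2C2) is $\operatorname{tr}\Sigma_\mu/\operatorname{tr}C$. A nonzero $b$ is a mean shift batch effect, and $\Sigma_2\ne\Sigma_1$ allows a scaling batch effect.

### 2.3 Hubs

Let $X$ and $Y$ be independent, with the laws of $x_1$ and $y_1$. Define
$$\pi(x,y)=\nu\{y':\|x-y'\|\le\|x-y\|\},\qquad H_p(y)=P\{\pi(X,y)\le p\}.$$
Thus $H_p(y)$ is the fraction of first measurements that count $y$ among their nearest fraction $p$ of second measurements. Its mean is $EH_p(Y)=p$, and a hub is a point at which it is much larger.

When the two sessions have the same law, a classical covering argument gives $H_p\le\gamma_l\,p$ (Devroye et al., 1996, Lemma 11.1). The constant $\gamma_l$ grows exponentially in $l$, so this bound is vacuous at $p\approx1/n$ once $l\gg\log n$.

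Throughout, $K$ and $c$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ applied to a matrix is the operator norm.

## 3 Variance of the Fingerprint Index Estimator

### 3.1 Relation Between the Variance and Hubs

Let $N_j$ be the number of subjects whose only impostor is $j$. Since $\sum_jN_j\le n$, symmetry gives $EN_1\le1$. Deleting subject $j$ changes the number of correct matches by $N_j-I_j$.

For a function $T$ of independent variables, the Efron–Stein inequality states that $\operatorname{Var}T\le\sum_jE(T-T_j)^2$ whenever $T_j$ does not depend on the $j$-th variable (Efron and Stein, 1981; Boucheron et al., 2013, Theorem 3.1). Hence
$$\sigma_n^2\le (1+EN_1^2)/n.\tag{2}$$

Put $q=\nu(A_2\cap A_3)$. If subject 1 is the only impostor for both 2 and 3, then $y_1\in A_2\cap A_3$ and $y_4,\dots,y_n\notin A_2\cup A_3$. Therefore
$$EN_1^2\le1+n^2E\big[q\,(1-p_2-p_3+q)^{n-3}\big].\tag{3}$$

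Let $n\ge9$ and $p_*=4(\log n)/n$, so that $(1-p_*)^{n-3}\le n^{-2}$. The event $\max(p_2,p_3)>p_*$ contributes at most $n^{-2}$ to the expectation in (3). On its complement, every $y\in A_2\cap A_3$ has $\pi(x_2,y)\le p_*$ and $\pi(x_3,y)\le p_*$. Consequently
$$\sigma_n^2\le 3/n+n\,EH_{p_*}(Y)^2.\tag{4}$$

### 3.2 A Bound for All MANOVA Models

**Theorem 1 (Dimension-Free Hub Inequality).** *Let $X$ and $Y$ be independent $N(0,C)$ vectors, in any dimension and with any $C\ne0$. For all real $m\ge1$ and $0<p\le e^{-4}$,*
$$\{EH_p(Y)^m\}^{1/m}\le K\,p^{3/(m+2)}\log^3(1/p).$$

The proof is in Appendix A. It dominates the event $\{\pi(x,y)\le p\}$ by a mixture of likelihood ratios, whose moments factor over the eigenvectors of $C$. Taking $m=2$ in (4), and absorbing small $n$ into the constant, gives the following.

**Theorem 2 (Uniform Variance Bound).** *For every MANOVA model and every $n\ge2$,*
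$$\sigma_n^2\le K\,n^{-1/2}(\log n)^{15/2}.$$

The MANOVA family is closed under linear maps, so the bound also holds after any fixed linear pre-processing.

### 3.3 High-Dimensional Measurements

Now let the dimension and parameters in (1) depend on $n$. Define
$$v=2\operatorname{tr}C_2^2+4b^\top C_2b+4\operatorname{tr}(C_1C_2),\qquad r_n=\frac{2\operatorname{tr}C_2^2+4b^\top C_2b}{v}.$$
For a typical $x$, the variance of $\|x-Y\|^2$ is about $v$. The fraction $r_n$ of this variance is a property of $Y$ alone and is shared by all $x$. We assume:

* **(H1)** $\max(\|C_1\|,\|C_2\|)^2\,(\log n)/v\to0$;
* **(H2)** $r_n\to r\in(0,1)$;
* **(H3)** $\varepsilon\le F_n\le1-\varepsilon$ for some fixed $\varepsilon>0$.

**Theorem 3 (Rate and Limit Distribution).** *Under (H1)–(H3),*
$$\sigma_n^2=n^{-\frac{1-r}{1+r}+o(1)},\qquad \frac{\hat F_n-F_n}{\sigma_n}\xrightarrow{d}N(0,1).$$

The proof is in Appendix B. Informally, a given subject is an impostor for two borderline subjects at once with probability $n^{-2/(1+r)}$, where independence would give $n^{-2}$. There are about $n$ candidates for this role, so two match indicators have covariance of about $n^{1-2/(1+r)}$.

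In the MANOVA model $v=6\operatorname{tr}C^2$, and $r_n=1/3$ for every $C$.

**Corollary 4 (The $n^{-1/4}$ Law).** *In MANOVA models with $\operatorname{tr}C^2/\|C\|^2\gg\log n$ and $F_n$ bounded away from 0 and 1, we have $\sigma_n=n^{-1/4+o(1)}$. The supremum of $\sigma_n$ over all MANOVA models is also $n^{-1/4+o(1)}$.*

*Proof.* The first claim is Theorem 3. For the second, take $l=n$, $\Sigma_\mu=\lambda I$ and $C=I$. As $\lambda$ goes from 0 to 1, $F_n$ moves continuously from $1/n$ to 1, so some $\lambda$ gives $F_n=1/2$. This yields the lower bound, and Theorem 2 yields the upper bound. ∎

In particular, the exponent in Theorem 1 cannot be improved for $m=2$. Lemma B.2 also locates this regime on the I2C2 scale:
$$\mathrm{I2C2}\sim\sqrt{3\log n\cdot\operatorname{tr}C^2}\big/\operatorname{tr}C .$$
It is the setting in which individual coordinates are unreliable but together identify a fair share of the subjects.

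### 3.4 Batch Effects

Under (H1) and (H3), Theorem 3 gives the following rates for fixed $\gamma>0$ and $\beta\ge0$.

| Setting | $r$ | Standard error |
|---|---|---|
| No batch effect | $1/3$ | $n^{-1/4+o(1)}$ |
| Scaling: $b=0$, $C_2=\gamma C_1$ | $\gamma/(\gamma+2)$ | $n^{-1/(2+2\gamma)+o(1)}$ |
| Mean shift: $C_1=C_2=C$, $b^\top Cb=\beta\operatorname{tr}C^2$ | $(1+2\beta)/(3+2\beta)$ | $n^{-1/(4+4\beta)+o(1)}$ |

Each row can be realized. Take $l\gg\log n$, $C_1=I$ and $\Sigma_\mu=\lambda I$. Then $F_n=1/n$ at $\lambda=0$, while $F_n\to1$ for fixed $\lambda>0$ by Lemma B.2, so continuity provides (H3). Batch effects therefore change the exponent itself, and large ones bring it arbitrarily close to zero.

## 4 Confidence Intervals for the Fingerprint Index

Put $\Delta_j=N_j-I_j$, with mean $\bar\Delta$. The leave-one-subject-out jackknife variance of $\hat F_n$ is
$$\hat\sigma_n^2=\frac1{n(n-1)}\sum_{j=1}^n(\Delta_j-\bar\Delta)^2 .$$
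No refitting is needed. For each subject whose own retest ranks second, one records which subject ranks first, and the tallies are the $N_j$.

**Theorem 5 (Coverage).** *Under (H1)–(H3), $\hat\sigma_n/\sigma_n\to1$ in probability. Hence $\hat F_n\pm z_{1-\alpha/2}\hat\sigma_n$ covers $F_n$ with probability tending to $1-\alpha$. Any interval contained in $\hat F_n\pm O(n^{-1/2})$ covers $F_n$ with probability tending to 0.*

The last statement applies to the Wald, Wilson and Clopper–Pearson intervals at every fixed level. The proof is in Appendix B.

## 5 Limits of Nonparametric Estimation

An analyst who knew model (1) exactly could estimate its parameters and compute $F_n$ from them. The next result shows that any improvement in rate obtained this way depends on the model being exact. Write $F_n(Q)$ for the fingerprint index when the pairs are IID with law $Q$.

**Theorem 6 (Local Optimality).** *Let $P_n$ be the law of $(x_1,y_1)$ under (H1)–(H3). For large $n$ there is a law $Q_n$, with $\chi^2$-divergence $1/n$ from $P_n$, such that every estimator $\tilde F$ based on $n$ subjects satisfies*
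$$\max_{Q\in\{P_n,Q_n\}}Q^{\otimes n}\big\{|\tilde F-F_n(Q)|\ge\sigma_n/3\big\}\ge1/6 .$$

Outside the Gaussian family there is no uniform rate at all. Consider the additive noise model
$$x_i=\mu_i+\omega_{i1}\xi_{i1},\qquad y_i=\mu_i+\omega_{i2}\xi_{i2}.\tag{5}$$
Here $\mu_i$ and $\xi_{it}$ are $N(0,I_l)$, the scale $\omega_{it}$ equals 1 with probability $w$ and 2 otherwise, and all variables are independent. Thus a fraction $w$ of the measurements are unusually clean.

**Theorem 7 (Inconsistency Under Additive Noise).** *Let $l/\log n\to\infty$ in (5). If $w=(\log2)/n$, then $F_n\to1/2$ and $\hat F_n$ converges in distribution to a Bernoulli$(1/2)$ variable. For large $n$, every estimator of $F_n$ errs by at least $1/5$ with probability at least $1/6$, under either $w=0$ or $w=(\log2)/n$.*

Both proofs are in Appendix C.

## 6 Discussion

The main contribution of this manuscript is the order of the sampling error of fingerprinting. Sample discriminability always has standard error below $n^{-1/2}$. For the fingerprint index the worst case is $n^{-1/4+o(1)}$ under the MANOVA model, an arbitrarily small power of $1/n$ under batch effects, and a constant under general additive noise. The two measures answer different questions, and $D\to1$ in the regime of Theorem 3. When identification accuracy is the quantity of interest, we recommend reporting the jackknife standard error in place of the binomial one.

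The results have several limitations. They are asymptotic, and the $n^{o(1)}$ factors, which we have not determined, may matter at practical sample sizes. For MANOVA models with effective dimension of order $\log n$ or smaller, we prove only the upper bound. Finally, we treat Euclidean matching with replacement. Correlation distances and matching without replacement need separate analyses.

## Appendix A: The Hub Inequality

After restricting to the range of $C$ and rescaling, we may assume that $C$ is nonsingular and $\operatorname{tr}C^2=1$. Put $a=3/(m+2)\in(0,1]$ and $\ell=\log(1/p)\ge4$. For $\theta>0$ define the likelihood ratio
$$L_\theta(x,y)=\frac{e^{-\theta\|x-y\|^2}}{Ee^{-\theta\|x-Y\|^2}} .$$

**Lemma A.1 (Moments of the Likelihood Ratio).** *For every $\theta>0$, $\;E_Y\big[\{E_XL_\theta(X,Y)^a\}^m\big]\le1$.*

*Proof.* The expression is a product over the eigenvectors of $C$, so it suffices to treat one coordinate, with variance $\lambda$. Write $x=\sqrt\lambda\,\xi$, $y=\sqrt\lambda\,\zeta$ and
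$$u=\frac{2\theta\lambda}{1+2\theta\lambda}\in(0,1),\qquad \eta=u-au^2\in[0,u].$$
Then $L_\theta$ is the density of $N(u\xi,1-u)$ relative to $N(0,1)$, evaluated at $\zeta$. A Gaussian integral gives
$$E_\xi L_\theta^a=(1-u)^{(1-a)/2}(1-\eta)^{-1/2}\exp\Big\{-\frac{a\eta\zeta^2}{2(1-\eta)}\Big\}.$$
Integrate the $m$-th power over $\zeta$ and use $ma-1=2(1-a)$. The result is $J(u)^{1/2}$, where
$$J(u)=\frac{(1-u)^{m(1-a)}}{(1-\eta)^{m-1}\{1+2(1-a)\eta\}} .$$
We have $J(0)=1$. Since $\eta'=1-2au$ and $m-1-2(1-a)=m(1-a)$,
$$(\log J)'(u)=m(1-a)\left[\frac{(1-2au)(1+2\eta)}{(1-\eta)\{1+2(1-a)\eta\}}-\frac1{1-u}\right].$$
Now $(1-2au)(1+2\eta)\le1+2\eta-2au\le1+2(1-a)\eta$. The first fraction is therefore at most $1/(1-\eta)\le1/(1-u)$. Hence $J$ is nonincreasing and $J\le1$. ∎

**Lemma A.2 (Near Neighbors Have a Large Likelihood Ratio).** *Let $\Theta=[p/12,\,Kp^{-2}]$ for a suitable $K$. If $x^\top Cx\le1/p$ and $\pi(x,y)\le p$, then*
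$$\int_\Theta L_\theta(x,y)^a\,\frac{d\theta}\theta\ge\frac1\ell\,(e^2\ell p)^{-a}.$$

*Proof.* Let $S=\|x-Y\|^2$, with distribution function $G$, and let $G(s_0)=p$. The hypothesis on $y$ says that $\|x-y\|^2\le s_0$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $t\mapsto P(\|x-Y\|\le t)$ is log-concave. It is also increasing, and the square root is concave, so $\log G$ is concave. Let $\kappa>0$ be its right derivative at $s_0$. Then
$$G(s)\le\min\{1,\;pe^{\kappa(s-s_0)}\}\quad\text{for all real }s.\tag{6}$$
For $\theta=t\kappa$ with $0<t<1$, it follows that
$$Ee^{-\theta S}=\theta\int_{\mathbb R} e^{-\theta s}G(s)\,ds\le\frac{p^{\,t}e^{-\theta s_0}}{1-t}.$$
Thus $L_\theta(x,y)\ge(1-t)p^{-t}$, which is at least $(e^2\ell p)^{-1}$ for $t\in[1-2/\ell,\,1-1/\ell]$. These values of $\theta$ form a subinterval of $[\kappa/2,\kappa]$ of $d\theta/\theta$-measure at least $1/\ell$. It remains to show that $p/6\le\kappa\le Kp^{-2}$.

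We have $\operatorname{Var}S=2+4x^\top Cx\in[2,6/p]$. Chebyshev's inequality gives $ES-s_0\le\sqrt6/p$ and $G(ES+\sqrt{12/p})\ge1/2$. So $G(s_0+6/p)\ge1/2$, and (6) yields $\kappa\ge p/6$.

For the upper bound, (6) gives $P(|S-s_0|\le1/\kappa)\ge p(1-e^{-1})$. The inequality of Carbery and Wright (2001, Theorem 8) states that a polynomial $f$ of degree at most 2 in Gaussian variables satisfies $P(|f|\le t)\le K t^{1/2}(Ef^2)^{-1/4}$. Taking $f=S-s_0$, for which $Ef^2\ge2$, gives $\kappa\le Kp^{-2}$. ∎

*Proof of Theorem 1.* Since $EX^\top CX=1$, Markov's inequality and Lemma A.2 give
$$H_p(y)\le p+\ell\,(e^2\ell p)^a\int_\Theta E_XL_\theta(X,y)^a\,\frac{d\theta}\theta .$$
The interval $\Theta$ has $d\theta/\theta$-measure at most $K\ell$. By Minkowski's integral inequality and Lemma A.1, the $L^m$ norm of the right side is at most $p+K\ell^{2+a}p^a\le K\ell^3p^a$. ∎

## Appendix B: Rate, Normality and the Jackknife

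Assume (H1) and (H2), and rescale so that $v=1$. Put $\rho=\max(\|C_1\|,\|C_2\|)$ and $\tau=\sqrt{2\log n}$, so that $\rho\tau\to0$. Write $y=b+z$ and $Z=Y-b$, and define
$$U(z)=\|z\|^2-\operatorname{tr}C_2+2b^\top z,\qquad S(x,y)=U(z)-2x^\top z .$$
Then $\operatorname{Var}U(Z)=r_n$. Also $S(x,y)$ differs from $\|x-y\|^2$ by a function of $x$. Hence
$$A_i=\{y:S(x_i,y)\le W_i\},\qquad W_i=S(x_i,y_i).$$

**Typical points.** Let
$$\Gamma(x,x')=\operatorname{Cov}\{S(x,Y),S(x',Y)\}=2\operatorname{tr}C_2^2+4(b-x)^\top C_2(b-x').$$
Choose $\eta_n\to0$ with $\eta_n/(\rho\tau)\to\infty$. We call

* a point $x$ *typical* if $|\Gamma(x,x)-1|\le\eta_n$;
* a pair $(x,x')$ typical if both points are and $|\Gamma(x,x')-r_n|\le\eta_n$;
* a point $z$ typical if $|4z^\top C_1z-(1-r_n)|\le\eta_n$.

Let $X'$ be an independent copy of $X$. The variables $\Gamma(X,X)$, $\Gamma(X,X')$ and $4Z^\top C_1Z$ have means $1$, $r_n$ and $1-r_n$. Written in standard normal variables, each has a quadratic part with operator norm $O(\rho^2)$ and squared Frobenius norm $O(\rho^2)$, and a linear part with variance $O(\rho^2)$. This follows from
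$$\operatorname{tr}\{(C_1C_2)^2\}\le\rho^2\operatorname{tr}(C_1C_2),\qquad b^\top C_2C_1C_2b\le\rho^2\,b^\top C_2b .$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $P(|\xi^\top M\xi-\operatorname{tr}M|>t)$ by $2\exp\{-c\min(t^2/\|M\|_F^2,\,t/\|M\|)\}$ for standard normal $\xi$. So each atypical event has probability at most $Ke^{-c\eta_n^2/\rho^2}$, which is smaller than every power of $1/n$.

**Lemma B.1 (Moderate Deviations).** *For fixed $s>0$, uniformly over typical points and pairs,*
$$P\{S(x,Y)\le-s\tau\}=n^{-s^2+o(1)},$$
$$P\{S(x,Y)\le-s\tau,\ S(x',Y)\le-s\tau\}=n^{-2s^2/(1+r)+o(1)} .$$

*Proof.* Let $V=t(\|Z\|^2-\operatorname{tr}C_2)+g^\top Z$, with $|t|\rho\le1/4$ and any vector $g$. In an eigenbasis of $C_2$, with eigenvalues $\lambda_k$,
$$\log Ee^V=\sum_k\Big\{-\tfrac12\log(1-2t\lambda_k)-t\lambda_k+\frac{g_k^2\lambda_k}{2(1-2t\lambda_k)}\Big\}=\{1+O(|t|\rho)\}\,\frac{\operatorname{Var}V}2.\tag{7}$$
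Take any sequence of typical pairs and put $\mathbf S=(S(x,Y),S(x',Y))$. By (7), for every $u\in\mathbb R^2$,
$$\tau^{-2}\log Ee^{\tau u^\top\mathbf S}\to\tfrac12u^\top Ru,\qquad R=\begin{pmatrix}1&r\\r&1\end{pmatrix}.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\mathbf S/\tau$ satisfies a large deviation principle with speed $\tau^2$ and rate function $u^\top R^{-1}u/2$. The infimum of this function over the open or closed quadrant $\{u_1,u_2\le-s\}$ is $s^2/(1+r)$. This proves the second estimate along the sequence, and the first is its one-dimensional version. Uniformity follows because the sequence was arbitrary. ∎

Consequently, for fixed $\delta\in(0,1)$ and $c_0>0$, all large $n$ and all typical $x$,
$$\pi(x,y)\le p_*\ \Rightarrow\ S(x,y)\le-(1-\delta)\tau,\qquad \pi(x,y)\ge c_0/n\ \Rightarrow\ S(x,y)>-(1+\delta)\tau.\tag{8}$$

**Lemma B.2 (Location of the Within-Subject Distance).** *Under (H3), $W_1/\tau\to-1$ in probability and $2\operatorname{tr}\Sigma_\mu\sim\tau$. If instead $\operatorname{tr}\Sigma_\mu/\tau\to\infty$, then $F_n\to1$.*

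*Proof.* We have $EW_1=-2\operatorname{tr}\Sigma_\mu$. Moreover $\operatorname{Var}W_1=O(1)$, because
$$\operatorname{Var}\{x_1^\top(y_1-b)\}=\operatorname{tr}(C_1C_2)+\operatorname{tr}\Sigma_\mu^2\le2\operatorname{tr}(C_1C_2).$$
Note that $p_1=\pi(x_1,y_1)$. Under (H3),
$$\varepsilon\le1-F_n\le E\min(1,np_1),\qquad \varepsilon\le F_n\le n^{-2}+P(p_1\le p_*).$$
So for large $n$ each of the events $\{p_1\ge\varepsilon/(2n)\}$ and $\{p_1\le p_*\}$ has probability at least $\varepsilon/2$. By (8), each of $\{W_1>-(1+\delta)\tau\}$ and $\{W_1\le-(1-\delta)\tau\}$ then has probability at least $\varepsilon/3$. Chebyshev's inequality gives $|EW_1+\tau|\le\delta\tau+O(1)$, and the first claim follows.

For the second claim, $W_1\le-2\tau$ with probability tending to one. Lemma B.1 then gives $p_1\le n^{-3}$ with probability tending to one. ∎

From now on assume (H3), and define
$$h(y)=E\big[\mathbf 1\{y\in A_1\}(1-p_1)^{n-2}\big].$$
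Then $E(N_1\mid y_1)=(n-1)h(y_1)$. Writing $Eh^m$ for $Eh(Y)^m$, we have
$$Eh\le\frac1{n-1},\qquad Eh^2=E\big[q\,(1-p_2)^{n-2}(1-p_3)^{n-2}\big].\tag{9}$$

**Lemma B.3 (Moments of the Influence of a Subject).** *For fixed real $m\ge1$,*
$$Eh^m\le n^{-m/\{1+(m-1)r\}+o(1)}.$$
*For $m=2$ the matching lower bound holds, so $Eh^2=n^{-2/(1+r)+o(1)}$.*

*Proof.* Let $s=1-\delta$. If $y\in A_1$ then $\pi(x_1,y)\le p_1$. Splitting according to whether $p_1\le p_*$ and whether $x_1$ is typical, (8) gives
$$h(y)\le2n^{-2}+P\{S(X,y)\le-s\tau\}.$$
The variable $S(X,y)$ is normal with mean $U(z)$ and variance $4z^\top C_1z$. For typical $z$ and $t>0$, the last probability is therefore at most
$$\exp\{-ts\tau-tU(z)+t^2(1-r+o(1))/2\}.$$
Take $t=s\tau/\{1+(m-1)r\}$. By (7), the expectation of the $m$-th power of this bound is
$$\exp\big[-mts\tau+\{m^2r+m(1-r)+o(1)\}t^2/2\big]=n^{-s^2m/\{1+(m-1)r\}+o(1)} .$$
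Atypical $z$ and the term $2n^{-2}$ contribute $O(n^{-2m})$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, let $B_i=\{W_i\ge-(1+\delta)\tau\}$. By Lemma B.2,
$$E[(1-p_i)^{n-2}\mathbf 1_{B_i}]\ge F_n-o(1)\ge\varepsilon/2 .$$
On $B_2\cap B_3$, if $(x_2,x_3)$ is typical, Lemma B.1 gives $q\ge n^{-2(1+\delta)^2/(1+r)+o(1)}$. Subjects 2 and 3 are independent, so (9) yields
$$Eh^2\ge\{\varepsilon^2/4-o(1)\}\,n^{-2(1+\delta)^2/(1+r)+o(1)} .$$
Let $\delta\to0$. ∎

*Proof of Theorem 3.* Put $s_n^2=nEh^2=n^{-(1-r)/(1+r)+o(1)}$. Since $r>0$, we have $ns_n^2\to\infty$.

*Upper bound on the variance.* Suppose that $(x_2,x_3)$ is typical and $p_2,p_3\le p_*$. By (8) and Lemma B.1, $q\le n^{-2/(1+r)+o(1)}$, which is $o(1/n)$ because $r<1$. Hence, uniformly on this event,
$$(1-p_2-p_3+q)^{n-3}\le\{(1-p_2)(1-p_3)(1+2q)\}^{n-3}\le(1+o(1))\{(1-p_2)(1-p_3)\}^{n-2}.$$
The complementary event contributes at most $2n^{-2}$ to the expectation in (3). By (2), (3) and (9),
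$$EN_1^2\le(1+o(1))\,ns_n^2,\qquad \sigma_n^2\le(1+o(1))\,s_n^2.\tag{10}$$

*Linearization.* We have $E(I_j\mid x_j,y_j)=(1-p_j)^{n-1}$. For $i\ne j$, we have $E(I_i\mid x_j,y_j)=E(1-p_1)^{n-2}-h(y_j)$. The orthogonal projection of $\hat F_n-F_n$ onto sums of functions of single subjects is therefore
$$\frac{n-1}n\,M_n+\frac1n\sum_j\{(1-p_j)^{n-1}-F_n\},\qquad M_n=-\sum_j\{h(y_j)-Eh\}.$$
The second term has variance at most $1/n=o(s_n^2)$, and $\operatorname{Var}M_n\sim s_n^2$ by (9). Thus the projection has variance $(1+o(1))s_n^2$. Comparing with (10) and using the Pythagorean identity,
$$\sigma_n\sim s_n,\qquad E(\hat F_n-F_n-M_n)^2=o(s_n^2).\tag{11}$$

*Normality.* Fix $m$ with $2<m<\min(4,\,1+1/r)$. By Lemma B.3,
$$\frac{nEh^m}{s_n^m}\le n^{-\chi+o(1)},\qquad \chi=\frac{(1-r)(m-2)\{1-(m-1)r\}}{2(1+r)\{1+(m-1)r\}}>0.\tag{12}$$
This is Lyapunov's condition for $M_n$, and (11) completes the proof. ∎

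*Proof of Theorem 5.* By (10) and $E(N_1\mid y_1)=(n-1)h(y_1)$,
$$E\{N_1-(n-1)h(y_1)\}^2=EN_1^2-(n-1)^2Eh^2=o(ns_n^2).$$
Hence $\sum_j\{N_j-(n-1)h(y_j)\}^2=o_P(n^2s_n^2)$.

For independent centered variables and $1\le k\le2$, von Bahr and Esseen (1965) give $E|\sum_jV_j|^k\le2\sum_jE|V_j|^k$. With $k=m/2$, (12) implies
$$E\Big|\sum_jh(y_j)^2-s_n^2\Big|^{m/2}\le KnEh^m=o(s_n^m).$$
So $\sum_jh(y_j)^2/s_n^2\to1$ in probability.

Finally, $|\bar\Delta|\le1$, so $\sum_j(I_j+\bar\Delta)^2\le4n=o(n^2s_n^2)$. The triangle inequality in $\mathbb R^n$ now gives $\hat\sigma_n/s_n\to1$ in probability. Both coverage statements follow from Theorem 3, the second because $\sqrt n\,\sigma_n\to\infty$. ∎

## Appendix C: Lower Bounds for Arbitrary Estimators

*Proof of Theorem 6.* Let $g=(h-Eh)/\sqrt{\operatorname{Var}h(Y)}$. Since $h\ge0$, (9) and Lemma B.3 give $g\ge-o(1)$ uniformly. For large $n$,
$$dQ_n=\{1+g(y)/\sqrt n\}\,dP_n$$
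therefore defines a probability law, and its $\chi^2$-divergence from $P_n$ is $1/n$.

The likelihood ratio $R_n=\prod_j\{1+g(y_j)/\sqrt n\}$ satisfies $ER_n^2=(1+1/n)^n\le e$. The estimator $\hat F_n$ is unbiased under both laws. By (11) and the Cauchy–Schwarz inequality,
$$F_n(Q_n)-F_n(P_n)=E[R_nM_n]+o(\sigma_n)=-\sqrt{n\operatorname{Var}h(Y)}+o(\sigma_n)=-(1+o(1))\sigma_n .$$
For large $n$, no estimate can be within $\sigma_n/3$ of both values. The total variation distance between the two sample laws is at most $\frac12\sqrt{e-1}<2/3$, so the two error probabilities sum to at least $1/3$. ∎

*Proof of Theorem 7.* Given the scales, $\|x_i-y_j\|^2$ is a multiple of a $\chi^2_l$ variable, with mean
$$l\,(\omega_{i1}^2+\omega_{j2}^2+2\cdot\mathbf 1\{i\ne j\})\le10\,l .$$
With probability at least $1-2n^2e^{-cl}\to1$, all $n^2$ squared distances are within $l/3$ of these means. For $j\neq i$, the mean of $\|x_i-y_j\|^2-\|x_i-y_i\|^2$ is $l(2+\omega_{j2}^2-\omega_{i2}^2)$, which equals $-l$, $2l$ or $5l$. On this event, $j$ is an impostor for $i$ exactly when $\omega_{j2}=1$ and $\omega_{i2}=2$.

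Let $B\sim\mathrm{Binomial}(n,w)$ count the clean second measurements. On the same event, $\hat F_n=1$ if $B=0$, and $\hat F_n=B/n$ otherwise. For $w=(\log2)/n$ this gives the Bernoulli limit and $F_n\to1/2$. For $w=0$ it gives $F_n\to1$.

Under $w=(\log2)/n$, all $2n$ scales equal 2 with probability $(1-w)^{2n}\to1/4$, and the data then have the same law as under $w=0$. Let $\alpha$ be the probability that an estimator errs by at least $1/5$ under $w=0$. For large $n$ no estimate is within $1/5$ of both indices, so the corresponding probability under $w=(\log 2)/n$ is at least $(1/4-o(1))(1-\alpha)$. The larger of the two probabilities is at least $1/5-o(1)$, which exceeds $1/6$ for large $n$. ∎
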